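\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Generic uniqueness and stable branching]{Multiobjective optimization: generic uniqueness and stable branching for the inertial gradient dynamic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Attouch and Garrigos left open whether the trajectories of their inertial multi-objective gradient system are determined by the Cauchy data. For $q$ objective functions of class $C^k$ on $\R^n$, with $5\le k\le\infty$, we prove that uniqueness for all Cauchy data is generic in the sense of Baire if and only if $\min\{n,q\}\le 2$. When $n,q\ge3$, it fails for some strongly convex quadratics satisfying their friction hypothesis, and for all $C^5$-small perturbations of these quadratics. For three smooth strongly convex objectives and $n\ge3$, the trajectories issued from one Cauchy datum can converge to a continuum of Pareto optima.

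\section{Introduction}

We study the uniqueness of the trajectories of the Inertial Multi-Objective Gradient system
\begin{equation*}
{\rm (IMOG)}\qquad m\ddot u(t)+\gamma\dot u(t)=s(u(t)).
\end{equation*}
Here $m,\gamma>0$ are fixed, $f_1,\dots,f_q:\R^n\to\R$ are the objective functions, and $-s(u)$ is the point of $\co\{\nabla f_1(u),\dots,\nabla f_q(u)\}$ closest to the origin. Attouch and Garrigos \cite{AG} introduced this system. They proved that global trajectories exist when the gradients are $L$-Lipschitz. If moreover the objectives are convex and $\gamma^2>mL$, they showed that bounded trajectories converge to weak Pareto optima. Uniqueness is stated as an open problem in their conclusion, and a comment in the source file of \cite{AG} asks whether it holds at least generically, in the sense of Baire, among smooth maps from $\R^n$ to $\R^q$. Two groups of earlier results bear on these questions.

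\smallskip

a) The vector $s(u)$ is the multi-objective steepest descent direction, see Fliege and Svaiter \cite{FS}. Attouch and Goudou \cite{AGo} showed that $s$ is locally $\frac12$-H\"older continuous. It need not be locally Lipschitz (Attouch, Garrigos and Goudou \cite{AGG}), and the exponent $\frac12$ is optimal (Svaiter \cite{Sva}). Existence is therefore obtained from Peano's theorem. The published result closest to ours is \cite[Proposition 3.6]{AG}, which builds on \cite{AGG}: a trajectory is the only one with its Cauchy data if the gradients stay linearly independent along it or, when $q=2$, if they stay distinct. Later inertial systems, starting with those of Sonntag and Peitz \cite{SP1,SP2}, modify the projection which defines $s$; see Jiang and Luo \cite{JL} for a recent account. We know of no published counterexample to uniqueness for (IMOG).

\smallskip

b) For differential equations $\dot x=g(t,x)$ with $g$ continuous, uniqueness is a generic property, by a theorem of Orlicz \cite{Orl}. Since $s$ can fail to be Lipschitz only where the gradients are affinely dependent, one may expect that nonuniqueness for (IMOG) can also be removed by a small perturbation of the objectives.

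\smallskip

We show that this expectation is correct exactly when there are at most two objectives or at most two variables. Section 2 collects the facts we need on $s$ and on (IMOG). In section 3, we suppose that $\min\{n,q\}\le2$, and we prove uniqueness for all Cauchy data when the objectives are $C^2$ and their differences are Morse functions. We also prove it for any two quadratic objectives. In section 4, we suppose that $n,q\ge3$. We construct strongly convex quadratics with $\gamma^2>mL$ such that every $C^5$-close family of objectives has a continuum of trajectories issued from one Cauchy datum, which depends on the family. In section 5, for $q=3$ and $n\geq 3$, we find an open set of strongly convex problems for which such branches converge to different Pareto optima.

\section{The steepest descent field and the inertial dynamic}

Let $F=(f_1,\dots,f_q)$ be of class $C^2$ at least. We write $s_F$ for $s$ when the dependence on $F$ matters. The space $C^k(\R^n,\R^q)$ is endowed with the uniform convergence on compact sets of all derivatives of order at most $k$. It is completely metrizable, and a property is \textit{generic} if it holds on a dense $G_\delta$ set. We say that $F$ has the \textit{uniqueness property} if any two $C^2$ solutions of (IMOG) on an interval $[0,T]$, with the same position and velocity at $0$, are equal.

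The element $g$ of minimal norm of $\co\{p_1,\dots,p_q\}$ is characterized, among the points of this set, by
\begin{equation}\label{E:proj}
\langle p_i-g,g\rangle\ge0\quad\text{for all } i .
\end{equation}
Let $g'$ correspond to another family $(p_i')$, and let $\eps=\max_i\|p_i-p_i'\|$. Then \eqref{E:proj} gives $\langle g'-g,g\rangle\ge-\eps\|g\|$. Adding the symmetric inequality, we get the known estimate
\begin{equation}\label{E:holder}
\|g-g'\|^2\le\eps\,(\|g\|+\|g'\|).
\end{equation}
Thus $s_F(u)$ is continuous in $(F,u)$ and locally $\frac12$-H\"older in $u$. Moreover, $s(u)=O(\|u-u_0\|)$ near any zero $u_0$ of $s$.

Replacing $u(t)$ by $u(mt/\gamma)$ and $F$ by $(m/\gamma^2)F$ reduces (IMOG) to
\begin{equation}\label{E:imog}
\ddot u+\dot u=s(u).
\end{equation}
\textit{Our theorems hold for all $m,\gamma>0$, and in all computations we take $m=\gamma=1$.}

The counterexamples will belong to the class
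\[
\C=\Big\{F\in C^5(\R^n,\R^q)\ :\ \frac{\gamma^2}{9m}\,I\preceq\nabla^2f_i(u)\preceq\frac{\gamma^2}{3m}\,I\ \text{ for all } i \text{ and } u\Big\}.
\]
Its members are strongly convex and satisfy $\gamma^2>mL$, so the following result applies to them, see \cite[Proposition 2.2, Theorem 3.5, Corollary 4.3, Proposition 4.6 and Theorem 4.7]{AG}.

\begin{proposition}[Attouch--Garrigos]\label{P:AG}
Let $F\in\C$. Every solution of \eqref{E:imog} on $[0,T]$ extends to $[0,+\infty[$. Every global solution converges to a Pareto optimum $u^\infty$, with $s(u^\infty)=0$ and $\dot u(t)\to0$. Moreover, setting $\E_i=f_i(u)+\langle\nabla f_i(u),\dot u\rangle+\|\dot u\|^2$, we have
\begin{equation}\label{E:values}
f_i(u(t))\le\max\{f_i(u(t_1)),\E_i(t_1)\}\quad\text{for all } t\ge t_1\ge0 .
\end{equation}
\end{proposition}

\section{Uniqueness of trajectories for two objectives or two variables}

For $i<j$, let $s_{ij}$ be the steepest descent field of the pair $(f_i,f_j)$, and set
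\[
d_{ij}=\nabla(f_j-f_i),\qquad D_{ij}=\nabla^2(f_j-f_i).
\]
We first estimate the Lipschitz constant of $s_{ij}$ away from the zeros of $d_{ij}$.

\begin{lemma}\label{L:pair}
Let $S\subset\R^n$ be a compact segment on which $d_{ij}\neq0$, $\|\nabla^2f_i\|\le L$ and $\|\nabla^2f_j\|\le L$. Then
\[
\Lip(s_{ij};S)\le 6L+\max_S\frac{\|D_{ij}\nabla f_i\|}{\|d_{ij}\|}.
\]
\end{lemma}

\begin{proof}
Write $d,D$ for $d_{ij},D_{ij}$. We have $-s_{ij}=\nabla f_i+\theta d$, where $\theta$ is the projection onto $[0,1]$ of $\rho=-\langle\nabla f_i,d\rangle/\|d\|^2$. The function $\theta$ is Lipschitz along $S$, and its derivative vanishes almost everywhere on the set where $\rho\notin\,]0,1[$. Where $\rho\in\,]0,1[$, the identity
\[
\|d\|^2\,\nabla\rho=-D\nabla f_i-\nabla^2f_i\,d-2\rho Dd
\]
gives $\|d\|\,\|\nabla\rho\|\le\|D\nabla f_i\|/\|d\|+5L$. Since $\|\nabla^2f_i+\theta D\|\le L$, the result follows by integration along $S$.
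\end{proof}

Recall that a $C^2$ function is a \textit{Morse function} if its Hessian is invertible at each of its critical points.

\begin{theorem}\label{T:unique}
Suppose that $\min\{n,q\}\le2$, that $F$ is of class $C^2$, and that $f_j-f_i$ is a Morse function for all $i<j$. Then $F$ has the uniqueness property.
\end{theorem}

\begin{proof}
For $q=1$ this is the Cauchy--Lipschitz theorem, so let $q\ge2$. The equation being autonomous, it is enough to show that two solutions $u,\tilde u$ with the same data $(u_0,v_0)$ coincide for small $t$.

If $v_0=0$ and $s(u_0)=0$, then $s(u)=O(\|u-u_0\|)$. By Lemma \ref{L:ode}(i) in the Appendix, both solutions are constant for small $t$. In the other cases, uniformly on the segment $S_t=[u(t),\tilde u(t)]$, every point has the form
\begin{equation}\label{E:St}
u_0+tv_0+o(t)\quad\text{if } v_0\ne0,\qquad u_0+\tfrac12t^2s(u_0)+o(t^2)\quad\text{if } v_0=0,\ s(u_0)\neq0.
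\end{equation}

At every point, $s$ is equal to $0$ or to one of the $s_{ij}$. This is clear if $q=2$. If $n\le2$, a nonzero element of minimal norm lies on the boundary of the convex hull, hence on a segment joining two of the gradients. By continuity, only the pairs such that $s_{ij}(u_0)=s(u_0)$ are needed near $u_0$. Consider such a pair.

If $d_{ij}(u_0)\ne0$, Lemma \ref{L:pair} gives $\Lip(s_{ij};S_t)=O(1)$. If $d_{ij}(u_0)=0$, then $\nabla f_i(u_0)=-s(u_0)$, and the matrix $D=D_{ij}(u_0)$ is invertible. By \eqref{E:St}, we have on $S_t$
\[
d_{ij}=tDv_0+o(t)\quad\text{if } v_0\ne0,\qquad d_{ij}=\tfrac12t^2Ds(u_0)+o(t^2)\quad\text{if } v_0=0,
\]
while $D_{ij}\nabla f_i=-Ds(u_0)+o(1)$. Lemmas \ref{L:pair} and \ref{L:selection} now yield
\[
\Lip(s;S_t)=O(1/t)\quad\text{if } v_0\ne0,\qquad \Lip(s;S_t)\le\frac{2+o(1)}{t^2}\quad\text{if } v_0=0 .
\]

The difference $\delta=u-\tilde u$ satisfies $\delta=O(t^2)$ and $\|\ddot\delta+\dot\delta\|\le\Lip(s;S_t)\|\delta\|$. If $v_0\ne0$, we conclude by Lemma \ref{L:ode}(ii) with $k=2$ and $K=1$. If $v_0=0$, H\"older continuity gives $\ddot\delta+\dot\delta=O(t)$, hence $\delta=O(t^3)$. We conclude by the same lemma with $k=3$ and $K=3$.
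\end{proof}

\begin{corollary}\label{C:generic}
Let $\min\{n,q\}\le2$ and $2\le k\le\infty$. Then the uniqueness property is generic in $C^k(\R^n,\R^q)$. Moreover, for each $F$ in this space, the family $(f_i+\langle p_i,\cdot\rangle)_i$ has the uniqueness property for almost every $(p_1,\dots,p_q)\in\R^{nq}$.
\end{corollary}

\begin{proof}
By Sard's theorem, for almost every $(p_i)$ and all $i<j$, the vector $p_i-p_j$ is a regular value of the $C^1$ map $d_{ij}:\R^n\to\R^n$. This proves the second assertion, and shows that the hypothesis of Theorem \ref{T:unique} holds on a dense set. This set is a $G_\delta$, because the absence of degenerate critical points in a given closed ball is an open condition.
\end{proof}

For two quadratics, the Morse condition is not needed.

\begin{proposition}\label{P:twoquad}
Any pair of polynomials of degree at most two on $\R^n$ has the uniqueness property.
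\end{proposition}

\begin{proof}
Write $d=d_{12}$ and $D=D_{12}$, the latter being constant. Let $u,\tilde u$ be two solutions with the same data, and let $w$ be the solution of $\ddot w+\dot w=-\nabla f_1(w)$ with these data. Since $\|s+\nabla f_1\|\le\|d\|$, both $u-w$ and $\tilde u-w$ satisfy $\|\ddot\delta+\dot\delta\|\le C\|\delta\|+\|d(w)\|$. If $d\circ w\equiv0$, Lemma \ref{L:ode}(i) gives $u=\tilde u=w$ for small $t$.

Otherwise, by analyticity, $d(w(t))=bt^k+o(t^k)$ for some $b\ne0$ and some integer $k\ge0$. Then all the points of $S_t=[u(t),\tilde u(t)]$ are within $O(t^{k+2})$ of $w(t)$. Since $D\nabla f_1(w)=-(d\circ w)''-(d\circ w)'$, Lemma \ref{L:pair} gives $t^2\Lip(s;S_t)\le k(k-1)+o(1)$. As $k(k-1)<(k+2)(k+1)$, Lemma \ref{L:ode}(ii) applies to $u-\tilde u$ with the exponent $k+2$.
\end{proof}

\section{Stable branching of the trajectories of (IMOG)}

From now on $n\ge3$, and we write $u=(x,y,z,\zeta)$ with $\zeta\in\R^{n-3}$. The main result of this section is the following.

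\begin{theorem}\label{T:branch}
Let $n,q\ge3$. There exist a family $F^0\in\C$ of quadratic polynomials and a closed ball $B\subset\R^n$ with the following property. For every $F\in C^5(\R^n,\R^q)$ close enough to $F^0$ in $C^5(B)$, the system {\rm(IMOG)} has a continuum of distinct solutions on an interval $[0,T]$, all with the same initial position and velocity.
\end{theorem}

Together with Corollary \ref{C:generic}, it answers the question of generic uniqueness.

\begin{corollary}\label{C:dichotomy}
Let $5\le k\le\infty$. The uniqueness property is generic in $C^k(\R^n,\R^q)$ if $\min\{n,q\}\le2$. Otherwise, the set of the maps having this property is not dense.
\end{corollary}

Let us describe the idea before giving the proof. Three gradients typically become aligned along a curve. On a trajectory which starts tangentially to this curve, the triangle of the gradients has width of order $t^2$, and the linearization of (IMOG) contains an Euler equation $\ddot\delta=\kappa\delta/t^2$. When $\kappa>12$, this equation has a nonzero solution of size $o(t^4)$, which is small enough for the projection of the origin to stay inside the triangle. The projection has to be inside the triangle in the first place, and this imposes two equations on the Cauchy data. The tangential data depend on two parameters, so these equations can still be solved after a perturbation.

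\subsection{A criterion for stable branching}

Let $q=3$, and fix a nondegenerate triangle $\Delta\subset\R^2$ with vertices $(\alpha_i,\lambda_i)$. The relations
\begin{equation}\label{E:triple}
f_i=\phi+\alpha_i\psi+\lambda_i\chi,\qquad i=1,2,3,
\end{equation}
define a linear isomorphism between the maps $F$ and the triples $(\phi,\psi,\chi)$ of class $C^5$. We work in a region where $\partial_z\psi\ne0$. Let $\Pi(u)$ be the orthogonal projection onto $\nabla\psi(u)^\perp$, and set
\[
a=\Pi\nabla\phi,\qquad d=\Pi\nabla\chi,\qquad h=\langle a,d\rangle,\qquad \Lambda=-\frac{h}{\|d\|^2}\quad(\text{where } d\neq0).
\]
These maps are of class $C^4$. For every $\lambda\in\R$, we have
\[
a+\lambda d=\nabla\phi+A(\cdot,\lambda)\nabla\psi+\lambda\nabla\chi,\quad\text{where}\quad A(\cdot,\lambda)=-\frac{\langle\nabla\phi+\lambda\nabla\chi,\nabla\psi\rangle}{\|\nabla\psi\|^2}.
\]
We call a point $u$ \textit{regular} if $d(u)\ne0$ and $(A(u,\Lambda(u)),\Lambda(u))$ lies in the interior of $\Delta$. This is an open condition on $(F,u)$. At a regular point, $a+\Lambda d$ belongs to the convex hull of the gradients, and it is orthogonal to $\nabla\psi$ and $\nabla\chi$. So \eqref{E:proj} gives
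\begin{equation}\label{E:regular}
s=-a-\Lambda d\quad\text{at regular points}.
\end{equation}
In particular, $s$ is locally Lipschitz on the set of regular points.

Given $(u_0,v_0)$, let $w$ be the solution of the \textit{auxiliary equation}
\begin{equation}\label{E:aux}
\ddot w+\dot w=-a(w),\qquad w(0)=u_0,\quad\dot w(0)=v_0 .
\end{equation}
Let $\pi:\R^n\to\R^{n-1}$ delete the coordinate $z$, and define
\[
\Gamma(u_0,v_0)=\big(\pi d(u_0),\ (\pi d\circ w)'(0),\ (h\circ w)''(0),\ (h\circ w)'''(0)\big)\in\R^{2n}.
\]
This is a polynomial in $v_0$ and in the derivatives of $a$ and $d$ at $u_0$ of order at most three. Hence $\Gamma$ is of class $C^1$, and it depends continuously, in the $C^1$ topology, on $F\in C^5$. Since $d\perp\nabla\psi$ and $\partial_z\psi\neq0$, we have locally $\|d\|\le C\|\pi d\|$. Using also $h=\langle a,d\rangle$, we obtain
\begin{equation}\label{E:Gamma}
\Gamma(u_0,v_0)=0\iff d(w(t))=O(t^2)\ \text{ and }\ h(w(t))=O(t^4).
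\end{equation}

We say that $(\bar u,\bar v)$ is a \textit{branching datum} for $(\phi,\psi,\chi)$ if $\partial_z\psi(\bar u)\ne0$ and if, for the corresponding solution $w$ of \eqref{E:aux}:
\begin{enumerate}
\item[(B1)] $d(w(t))=bt^2+o(t^2)$ for some $b\ne0$, and $h(w(t))=o(t^4)$;
\item[(B2)] $\kappa:=\langle\nabla h(\bar u),b\rangle/\|b\|^2>12$;
\item[(B3)] the differential of $\Gamma$ at $(\bar u,\bar v)$ is invertible.
\end{enumerate}
These three conditions involve only the vector fields $a$ and $d$, and not the triangle $\Delta$.

The role of the number $12$ appears in the next lemma. Let $X$ be the space of bounded continuous real functions on $]0,T]$, with the supremum norm, and define $J:X\to X$ by
\[
(J\lambda)(t)=t^{-4}\int_0^t(t-\sigma)\,\sigma^2\lambda(\sigma)\,d\sigma .
\]

\begin{lemma}\label{L:euler}
Let $\kappa>12$, and let $\nu>4$ be defined by $\nu(\nu-1)=\kappa$. Then $I-\kappa J$ vanishes on the function $e(t)=(t/T)^{\nu-4}$, and it has a linear right inverse $G$ with $\|G\|\le1+\kappa/(\kappa-12)$. Both $J$ and $G$ preserve the pointwise convergence of bounded sequences.
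\end{lemma}

\begin{proof}
A direct integration gives $Je=e/\kappa$. For $g\in X$, set
\[
Y(t)=-\frac1{2\nu-1}\Big(t^\nu\int_t^T\sigma^{3-\nu}g(\sigma)\,d\sigma+t^{1-\nu}\int_0^t\sigma^{\nu+2}g(\sigma)\,d\sigma\Big).
\]
Then $Y''=\kappa Y/t^2+t^2g$, $Y'=O(t^3)$, and
\[
|Y(t)|\le\frac{t^4\|g\|}{2\nu-1}\Big(\frac1{\nu-4}+\frac1{\nu+3}\Big)=\frac{t^4\|g\|}{\kappa-12}.
\]
Define $Gg=g+\kappa Y/t^4$. Integrating $Y''=t^2Gg$ twice gives $Y=t^4JGg$, that is, $(I-\kappa J)Gg=g$. The last assertion follows from dominated convergence.
\end{proof}

We now construct the branches by a fixed point argument of Lyapunov--Perron type.

\begin{proposition}[Stable branching]\label{P:stable}
Let $(\bar u,\bar v)$ be a branching datum for a triple of class $C^5$. Suppose that $(A(\bar u,0),0)$ lies in the interior of $\Delta$, and let $F^0$ be given by \eqref{E:triple}. Let $B$ be any small enough closed ball centered at $\bar u$. Then there exist $T\in\,]0,1[$, $c_0>0$, a neighborhood $\mathcal U$ of $F^0$ in $C^5(B)$, and a continuous map
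\[
\mathcal U\times[-c_0,c_0]\ni(F,c)\longmapsto u_{F,c}\in C^1([0,T],\R^n)
\]
such that, for every $F\in\mathcal U$:
\begin{enumerate}
\item[(i)] $u_{F,c}$ is a solution of \eqref{E:imog} with values in $B$, and $u_{F,c}(t)$ is regular for $t>0$;
\item[(ii)] the solutions $u_{F,c}$ are pairwise distinct, and their Cauchy data do not depend on $c$.
\end{enumerate}
If the auxiliary solution $w$ of $F^0$ issued from $(\bar u,\bar v)$ satisfies $h\circ w\equiv0$, then $u_{F^0,0}=w$.
\end{proposition}

\begin{proof}
In this proof, $b$ and $\kappa$ are those of $F^0$, whereas $a,d,h,\Lambda,A$ are those of $F$. By (B1), (B3) and the implicit function theorem, for $F$ near $F^0$ the map $\Gamma$ has a zero $(u_F,v_F)$ which depends continuously on $F$ and equals $(\bar u,\bar v)$ at $F^0$. Let $w$ be the corresponding solution of \eqref{E:aux}. On a fixed interval $[0,T_0]$, the functions $d\circ w$ and $h\circ w$ depend continuously on $F$ in the $C^4$ norm.

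We write $o(1)$ for quantities which tend to $0$ as $(T,F)\to(0,F^0)$, uniformly in $t\in\,]0,T]$ and in the functions $\lambda,\mu$ below. The constants in $O(\cdot)$ are uniform in the same sense. By \eqref{E:Gamma}, (B1) and Taylor's formula,
\begin{equation}\label{E:ref}
d(w(t))=t^2(b+o(1)),\qquad h(w(t))=o(1)\,t^4 .
\end{equation}
Fix $r\in\,]0,1]$ such that $(A(u,\lambda),\lambda)$ lies in the interior of $\Delta$ whenever $|\lambda|\le r$ and $(F,u)$ is close to $(F^0,\bar u)$. Let $X_r=\{\lambda\in X:\|\lambda\|\le r\}$.

\smallskip
\textit{Step 1: prescribing the weight.} For $\lambda\in X_r$, let $U_\lambda$ be the solution of
\begin{equation}\label{E:control}
\ddot U+\dot U=-a(U)-\lambda(t)\,d(U),\qquad U(0)=u_F,\quad\dot U(0)=v_F .
\end{equation}
The right-hand side is bounded on $B$ and uniformly Lipschitz in $U$. So for small $T$, the solution exists on $[0,T]$, is unique, and stays in $B$. Note that $U_0=w$. By \eqref{E:ref} and Lemma \ref{L:ode}(i), we have $U_\lambda-w=O(t^4)$, whence
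\begin{equation}\label{E:dU}
d(U_\lambda)=t^2(b+o(1)),\qquad h(U_\lambda)=O(t^4).
\end{equation}
For $\lambda,\mu\in X_r$, the difference $\delta=U_\lambda-U_\mu$ satisfies
\[
\ddot\delta+\dot\delta=-(\lambda-\mu)\,d(U_\mu)+O(\|\delta(t)\|).
\]
Lemma \ref{L:ode}(i) gives $\delta=O(t^4)\|\lambda-\mu\|$. Inserting this bound and \eqref{E:dU} in formula \eqref{E:duhamel}, we find
\[
\delta=-t^4\big(J(\lambda-\mu)\,b+o(1)\|\lambda-\mu\|\big).
\]
By the mean value theorem and the definition of $\kappa$, it follows that
\begin{align*}
h(U_\lambda)-h(U_\mu)&=-t^4\big(\kappa\|b\|^2J(\lambda-\mu)+o(1)\|\lambda-\mu\|\big),\\
\|d(U_\lambda)\|^{-2}-\|d(U_\mu)\|^{-2}&=O(t^{-2})\|\lambda-\mu\| .
\end{align*}
Together with \eqref{E:dU}, this yields
\[
\Lambda(U_\lambda)-\Lambda(U_\mu)=\kappa J(\lambda-\mu)+o(1)\|\lambda-\mu\| .
\]
Moreover $\Lambda(w)=o(1)$, by \eqref{E:ref}. Hence $R(\lambda):=\Lambda\circ U_\lambda-\kappa J\lambda$ defines a map from $X_r$ to $X$, with $\|R(0)\|=o(1)$ and $\Lip(R;X_r)=o(1)$.

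\smallskip
\textit{Step 2: the fixed point.} The bound on $\|G\|$ in Lemma \ref{L:euler} does not depend on $T$. We can therefore fix $T$ and $\mathcal U$ so that $\|G\|\,\|R(0)\|\le r/4$ and $\|G\|\Lip(R;X_r)\le1/2$. We also take them so small that $\|d(U_\lambda)\|\ge\|b\|t^2/2$, and that $(A(U_\lambda,\lambda),\lambda)$ stays in the interior of $\Delta$. For $|c|\le c_0:=r/4$, the contraction principle gives a unique solution in $X_r$ of
\begin{equation}\label{E:fixed}
\lambda=c\,e+GR(\lambda).
\end{equation}
Set $u_{F,c}=U_\lambda$. Applying $I-\kappa J$ to \eqref{E:fixed}, we obtain $\lambda-\kappa J\lambda=R(\lambda)$, that is,
\[
\lambda=\Lambda\circ u_{F,c}.
\]
So $u_{F,c}(t)$ is regular for $t>0$. By \eqref{E:regular} and \eqref{E:control}, $u_{F,c}$ solves \eqref{E:imog} on $]0,T]$. Since $s$ is continuous, it is a $C^2$ solution on $[0,T]$. The trajectory $u_{F,c}$ determines $\lambda$, which determines $c$ through \eqref{E:fixed}. This proves (i) and (ii). If $h\circ w\equiv0$, then $R(0)=0$, and $\lambda=0$ is the solution of \eqref{E:fixed} for $c=0$.

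\smallskip
\textit{Step 3: continuity.} Let $(F_j,c_j)\to(F,c)$ in $\mathcal U\times[-c_0,c_0]$. The sequence $u_{F_j,c_j}$ is bounded in $C^2$, hence relatively compact in $C^1$. Let $u$ be the limit of a subsequence. Thanks to the lower bound on $\|d\|$, the corresponding fixed points $\lambda^j$ converge pointwise to $\lambda=\Lambda\circ u\in X_r$. Passing to the limit in the integral form of \eqref{E:control}, we get $u=U_\lambda$, so that $(I-\kappa J)\lambda=R(\lambda)$. Passing to the limit in $\lambda^j=c_je+G(I-\kappa J)\lambda^j$, we see that $\lambda$ solves \eqref{E:fixed}. Thus $u=u_{F,c}$.
\end{proof}

\subsection{An example}

Let $P=75+62z$ and $Q=75+12z$, and consider
\begin{equation}\label{E:model}
\phi=\frac19\|u\|^2,\qquad\psi=z,\qquad\chi=P\,\frac{x^2-y}{2}+Q\Big(\frac{y^2}{8}-x(1+z)\Big)+\frac12\|\zeta\|^2 .
\end{equation}

\begin{proposition}\label{P:model}
The pair $\bar u=(1,2,0,0)$, $\bar v=(-\frac13,-\frac43,-1,0)$ is a branching datum for \eqref{E:model}, with $\kappa=30$.
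\end{proposition}

\begin{proof}
Here $a=\frac29(x,y,0,\zeta)$, and
\begin{align*}
d&=\Big(Px-Q(1+z),\ \frac{Qy}{4}-\frac P2,\ 0,\ \zeta\Big),\\
\frac92\,h&=P\Big(x^2-\frac y2\Big)+Q\Big(\frac{y^2}{4}-x(1+z)\Big)+\|\zeta\|^2 .
\end{align*}
Set $\tau=e^{-t/3}$. The auxiliary equation is linear. The component $z$ of its solutions is a combination of $1$ and $\tau^3$, and the other components are combinations of $\tau$ and $\tau^2$. The solution issued from $(\bar u,\bar v)$ is
\begin{equation}\label{E:w}
w=(\tau,\ 2\tau^2,\ \tau^3-1,\ 0).
\end{equation}
Along $w$, we have
\[
p:=P-Q\tau^2=13-63\tau^2+62\tau^3-12\tau^5=(1-\tau)^2(13+26\tau-24\tau^2-12\tau^3),
\]
and
\begin{gather}
h(w)\equiv0,\qquad d(w)=p\,\big(\tau,-\tfrac12,0,0\big),\label{E:dw}\\
\tfrac92\nabla h(w)=p\,\big(2\tau,-\tfrac12,0,0\big)+Q\,\big(\tau^3,\tfrac12\tau^2,-\tau,0\big).\label{E:hw}
\end{gather}
As $t\to0$, we have $p\sim3(1-\tau)^2\sim t^2/3$. So (B1) holds with $b=(\frac13,-\frac16,0,0)$. Since $\nabla h(\bar u)=\frac{50}{3}(1,\frac12,-1,0)$, we get $\kappa=\frac{25}{6}\cdot\frac{36}{5}=30$, which gives (B2).

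To prove (B3), take a vector in the kernel of the differential of $\Gamma$, and let $\xi$ be the solution of the auxiliary equation having this vector as Cauchy data. Writing $d'$ for the Jacobian matrix of $d$, we have
\begin{equation}\label{E:kernel}
d'(w)\xi=O(t^2),\qquad\langle\nabla h(w),\xi\rangle=O(t^4).
\end{equation}
In the second relation, the terms of order $0$ and $1$ vanish because of the first relation and of $h=\langle a,d\rangle$.

By the first relation, the component $\zeta$ of $\xi$ has zero Cauchy data, so it vanishes. The Hessian of $\chi$ at $\bar u$ with respect to $(x,y,\zeta)$ is ${\rm diag}(75,\frac{75}{4},1,\dots,1)$. Hence $d'(\bar u)$ has rank $n-1$, and by (B1) its kernel is $\R\bar v$. Thus $\xi(0)=\sigma\bar v$ for some $\sigma\in\R$. The function $\tilde\xi=\xi-\sigma\dot w$ solves the auxiliary equation and vanishes at $0$, so
\[
\tilde\xi=(\tau-1)\big(c_1\tau,\ 2c_2\tau,\ c_3(\tau^2+\tau+1),\ 0\big)
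\]
for some constants $c_1,c_2,c_3$. Since $h(w)\equiv0$, the second relation in \eqref{E:kernel} also holds for $\tilde\xi$. Using \eqref{E:hw} and dividing by $Q\tau(\tau-1)$, it reads
\[
\frac pQ\,(2c_1\tau-c_2)+c_1\tau^3+c_2\tau^2-c_3(\tau^2+\tau+1)=O\big((\tau-1)^3\big).
\]
We have $p/Q\sim(\tau-1)^2/25$. The Taylor coefficients of order $0$, $1$ and $2$ at $\tau=1$ give
\[
c_1+c_2=3c_3,\qquad3c_1+2c_2=3c_3,\qquad3c_1+c_2-c_3+\tfrac1{25}(2c_1-c_2)=0 .
\]
The first two equations give $c_2=-2c_1$ and $c_3=-c_1/3$, and the third becomes $(\frac43+\frac4{25})c_1=0$. So $\xi=\sigma\dot w$. Finally $d'(w)\xi=2\sigma bt+O(t^2)$, and \eqref{E:kernel} forces $\sigma=0$.
\end{proof}

\subsection{Quadratic objectives}

The function $\chi$ in \eqref{E:model} is cubic. To remove its cubic terms, we use the fact that $d$ does not change when a function of $\psi$ is added to $\chi$.

\begin{proof}[Proof of Theorem \ref{T:branch}]
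Suppose first that $q=3$. Let $\phi,\chi$ be as in \eqref{E:model}, and write $\chi=\chi_0+z\omega$, where
\[
\chi_0=75\Big(\frac{x^2-y}{2}+\frac{y^2}{8}-x\Big)+\frac12\|\zeta\|^2,\qquad\omega=31(x^2-y)+\frac32y^2-87x-12xz
\]
are quadratic. Let $\ell=3x-\frac32y+z$. For two real parameters $\eps$ and $\rho$, set
\[
\psi_\eps=z-\eps\omega,\qquad\chi_{\eps,\rho}=\chi-\frac\eps2\,\omega^2+\frac\rho2\,\ell^2 .
\]
For the triple $(\phi,\psi_\eps,\chi_{\eps,\rho})$, consider the $2n+1$ equations
\begin{equation}\label{E:system}
\Gamma(u_0,v_0)=0,\qquad(h\circ w)^{(4)}(0)=0
\end{equation}
in the unknowns $(u_0,v_0,\rho)$. They are smooth in all variables, and for $\eps=0$ they are solved by $(\bar u,\bar v,0)$. The auxiliary equation does not involve $\rho$. Along the curve \eqref{E:w}, we have $\ell=(\tau-1)^3$ and $\langle a,\nabla\ell\rangle=\frac23\tau(1-\tau)$. Therefore, at $\eps=0$,
\[
\partial_\rho\,d(w)=O(t^3),\qquad\partial_\rho\,h(w)=-\tfrac23\,\tau(\tau-1)^4 .
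\]
So $\partial_\rho\Gamma=0$ and $\partial_\rho(h\circ w)^{(4)}(0)\ne0$. In view of (B3), the Jacobian matrix of \eqref{E:system} is block triangular and invertible. For small $\eps$, the implicit function theorem gives a solution $(u_\eps,v_\eps,\rho_\eps)$ of \eqref{E:system}, which tends to $(\bar u,\bar v,0)$ as $\eps\to0$. The conditions $b\ne0$, (B2) and (B3) persist by continuity. Hence $(u_\eps,v_\eps)$ is a branching datum for $(\phi,\psi_\eps,\chi_{\eps,\rho_\eps})$.

For $\eps\ne0$, the function
\[
\hat\chi:=\chi_{\eps,\rho_\eps}+\frac{\psi_\eps^2}{2\eps}=\chi_0+\frac{z^2}{2\eps}+\frac{\rho_\eps}{2}\,\ell^2
\]
is quadratic, and it defines the same field $d$ as $\chi_{\eps,\rho_\eps}$. So $(u_\eps,v_\eps)$ is a branching datum for the quadratic triple $(\phi,\psi_\eps,\hat\chi)$. The number $\bar\alpha=A(u_\eps,0)$ stays bounded as $\eps\to0$, so the Hessian of $\phi+\bar\alpha\psi_\eps$ tends to $\frac29I$. Fix a small $\eps\ne0$, and then a small triangle $\Delta$ containing $(\bar\alpha,0)$ in its interior. The three quadratics given by \eqref{E:triple} have their Hessians between $\frac19I$ and $\frac13I$, and Proposition \ref{P:stable} applies to them.

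Suppose now that $q>3$, and let $g=a(u_\eps)$. This vector is nonzero, as it is close to $\frac29(1,2,0,0)$. Letting $t\to0$ in \eqref{E:regular} along a branch, we see that $-g$ is the steepest descent direction of $(f_1,f_2,f_3)$ at $u_\eps$. For $j\ge4$, set $f_j=f_3+\langle g,\cdot\rangle$. By \eqref{E:proj},
\[
\langle\nabla f_j(u_\eps)-g,g\rangle\ge\|g\|^2>0 .
\]
By \eqref{E:holder}, this strict inequality persists on a small ball $B$ centered at $u_\eps$ and for all nearby $F$, when $g$ is replaced by the element of minimal norm of the convex hull of the first three gradients. By \eqref{E:proj}, the objectives $f_4,\dots,f_q$ then have no effect on $s_F$ in $B$, and we are reduced to the case $q=3$.
\end{proof}

\section{Convergence of the branches to different Pareto optima}

For $F\in\C$, every branch extends to a trajectory which converges to a Pareto optimum. We show here that this optimum need not be determined by the Cauchy data.

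\begin{theorem}\label{T:limits}
Let $n\ge3$ and $q=3$. There exists a relatively open subset of $\C$, containing maps of class $C^\infty$, on which the following holds: the limits of the global trajectories of {\rm(IMOG)} issued from some fixed Cauchy datum include a nonconstant continuous curve of Pareto optima.
\end{theorem}

We first need continuous dependence on an unbounded time interval. Regular points are defined with respect to a fixed triangle $\Delta$.

\begin{lemma}\label{L:infinity}
Let $F_j\to F$ in $\C$, and let $u_j,u$ be solutions of \eqref{E:imog} on $[T,+\infty[$ for $F_j,F$ respectively. Suppose that $(u_j(T),\dot u_j(T))\to(u(T),\dot u(T))$, and that $u(t)$ is regular for all $t\ge T$. Then $u_j\to u$ uniformly on $[T,+\infty[$.
\end{lemma}

\begin{proof}
We have $s_{F_j}\to s_F$ locally uniformly, and $s_F$ is Lipschitz near each compact part of the trajectory $u$. By Gronwall's lemma, $u_j\to u$ in $C^1$ on bounded intervals. Let $u^\infty$ be the limit of $u$, and take convex weights $\theta_i$ such that $\sum_i\theta_i\nabla f_i(u^\infty)=0$.

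Let $\eps>0$. By Proposition \ref{P:AG}, there exists $t_1$ such that $\|u(t)-u^\infty\|\le\eps$ for $t\ge t_1$, and
\[
\max\{f_i(u(t_1)),\E_i(t_1)\}<f_i(u^\infty)+\eps\quad\text{for all } i .
\]
For large $j$, this inequality remains true when $u$ is replaced by $u_j$ and $f_i$ by the component $f_{j,i}$ of $F_j$, the point $u^\infty$ being unchanged. We also have $\|\sum_i\theta_i\nabla f_{j,i}(u^\infty)\|\le\eps$. By \eqref{E:values} and the strong convexity of $\sum_i\theta_if_{j,i}$,
\[
\tfrac1{18}\|u_j(t)-u^\infty\|^2-\eps\|u_j(t)-u^\infty\|\le\eps\quad\text{for all } t\ge t_1 .
\]
Since $\eps$ is arbitrary, the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:limits}]
Let $w$ be the curve \eqref{E:w}, and let $W$ be the closure of $w([0,+\infty[)$. Take the triple \eqref{E:model}, with $\chi$ multiplied by a smooth compactly supported function equal to $1$ near $W$. Let $\Delta$ have vertices $(\pm1,-\eta)$ and $(0,\eta)$. For small $\eta>0$, the objectives $F^0$ given by \eqref{E:triple} have their Hessians within $\frac1{18}$ of $\frac29I$ everywhere.

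The factor $13+26\tau-24\tau^2-12\tau^3$ of $p$ is positive for $\tau\in[0,1]$. By \eqref{E:dw}, we have $d\ne0$, $\Lambda=0$ and $A(\cdot,0)=-\frac29z\in[0,\frac29]$ on $W\setminus\{\bar u\}$. So all the points of this set are regular, and $w$ is a trajectory of \eqref{E:imog}. Apply Proposition \ref{P:stable} with a ball $B$ of radius at most $\frac12$. Then $u_{F^0,0}=w$ on $[0,T]$.

The closure of $w([T,+\infty[)$ has a compact neighborhood $N$ whose points are regular for all $F$ near $F^0$. By Lemma \ref{L:infinity}, there exist an open neighborhood $\mathcal V$ of $F^0$ in $\C$ and $\bar c>0$ such that, for $F\in\mathcal V$ and $|c|\le\bar c$, every global extension of $u_{F,c}$ stays in $N$ after time $T$. This extension is therefore unique, and we still denote it by $u_{F,c}$. By Lemma \ref{L:infinity} again, it depends continuously on $(F,c)$ in the uniform norm. So its limit $u^\infty(F,c)$ is continuous, and the set
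\[
\{F\in\mathcal V\ :\ u^\infty(F,0)\ne u^\infty(F,\bar c)\}
\]
is open in $\C$. Its members have the required property. It remains to find a smooth member.

Let $u=u_{F^0,\bar c}$ and $s=s_{F^0}$. At regular points $s\perp\nabla\psi$, so the component $z$ of $u$ solves $\ddot z+\dot z=0$. It is thus equal to $e^{-t}-1$, like that of $w$. The trajectories $u$ and $w$ are distinct and regular for $t>0$, so by the Cauchy--Lipschitz theorem they do not coincide on $[1,2]$. Choose $t_1\in[1,2]$ with $u(t_1)\ne w(t_1)$. Looking at the component $z$, we see that $u(t_1)\notin W\cup B$. Since $s(w)=-a(w)$ does not vanish, we may also assume that $\bar c$ was chosen so small that $s(u(t_1))\ne0$.

Write the curve $u$ as $z\mapsto\Upsilon(z)$, and for $u'=(x',y',z',\zeta')$ set
\[
\beta(u')=\vartheta(u')\,\big\langle u'-\Upsilon(z'),\ s(u(t_1))\big\rangle .
\]
Here $\vartheta\ge0$ is smooth, positive at $u(t_1)$, and supported in a small ball which is contained in $\{-1<z<0\}$ and does not meet $W\cup B$. As $s(u)$ has no component $z$, we have $\langle\nabla\beta(u),s(u)\rangle=\vartheta(u)\langle s(u),s(u(t_1))\rangle$. If the ball is small enough, then
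\[
M:=\int_0^{+\infty}\langle\nabla\beta(u(t)),s(u(t))\rangle\,dt>0 .
\]

Let $F^\eps$ be obtained from $F^0$ by replacing $\psi=z$ with $z+\eps\beta$. For small $\eps$, it is a smooth member of $\mathcal V$, and it agrees with $F^0$ near $W\cup B$. Hence $u_{F^\eps,0}=w$, whose limit satisfies $z=-1$. The trajectory $u^\eps=u_{F^\eps,\bar c}$ has Cauchy data $(\bar u,\bar v)$ and is regular for $t>0$. Along it, $s_{F^\eps}$ is orthogonal to $\nabla(z+\eps\beta)$, so its component $z^\eps$ satisfies
\[
\ddot z^\eps+\dot z^\eps=-\eps\,\langle\nabla\beta(u^\eps),s_{F^\eps}(u^\eps)\rangle .
\]
As $\eps\to0$, $u^\eps$ converges uniformly to $u$, and the right-hand side is supported in a fixed bounded time interval. Integrating over $[0,+\infty[$ and using $\dot z^\eps(t)\to0$, we obtain
\[
\lim_{t\to+\infty}z^\eps(t)=-1-\eps\,(M+o(1)).
\]
For small $\eps\ne0$, this differs from $-1$, and $u^\infty(F^\eps,0)\ne u^\infty(F^\eps,\bar c)$.
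\end{proof}

\begin{remark}
For the objectives $F^0$ of this proof, the vectors $a$, $d$, $\nabla\psi$ are nonzero and mutually orthogonal at $w(t)$ for every $t>0$. The three gradients are thus linearly independent there. For small $\eta$, they are also pairwise distinct at $w(0)$. So the conclusion of \cite[Proposition 3.6]{AG} can be lost when its independence hypothesis fails at a single instant, and its criterion for $q=2$ (distinct gradients) does not extend to $q=3$.
\end{remark}

\section{Conclusion}

For objectives of class $C^k$ on $\R^n$ with $k\ge5$, uniqueness of all the trajectories of (IMOG) is generic precisely when $\min\{n,q\}\le2$. In the other cases, it is not restored by analyticity, strong convexity, the condition $\gamma^2>mL$ and a generic perturbation, even taken together. Two quadratic objectives never produce branching, while three can.

Some questions remain. When $n,q\ge3$, we do not know whether uniqueness is generic in the coarser topologies $C^2$, $C^3$ and $C^4$. The objectives exhibited in Theorem \ref{T:limits} are not quadratic, and we have not determined whether the branches of our quadratic examples have different limits. Finally, our construction relies on the freedom to choose the initial velocity, so it gives no information on the first-order system $\dot u=s(u)$.

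\appendix
\section{}

We prove the two elementary lemmas used above. Let $\delta:[0,T]\to\R^n$ have a Lipschitz derivative, with $\delta(0)=\dot\delta(0)=0$. Then
\begin{equation}\label{E:duhamel}
\delta(t)=\int_0^t\big(1-e^{-(t-\sigma)}\big)\big(\ddot\delta+\dot\delta\big)(\sigma)\,d\sigma,
\end{equation}
and the kernel lies between $0$ and $t-\sigma$. Item (ii) below is a second-order version of Nagumo's criterion \cite{Nag}.

\begin{lemma}\label{L:ode}
Let $\delta$ be as above.
\begin{enumerate}
\item[(i)] If $\|\ddot\delta+\dot\delta\|\le C\|\delta\|+Mt^k$ with $C,M,k\ge0$, then $\|\delta(t)\|\le Mt^{k+2}$ as long as $Ct^2\le1$.
\item[(ii)] If $\delta=O(t^k)$ with $k\ge2$, and $\|\ddot\delta+\dot\delta\|\le K\|\delta\|/t^2$ with $0\le K<k(k-1)$, then $\delta\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $N=\max_{[0,t]}\|\delta\|$. By \eqref{E:duhamel}, $N\le\frac12Ct^2N+\frac12Mt^{k+2}$, which gives the claim. For (ii), let $N=\sup_{]0,T]}\|\delta(t)\|/t^k$, which is finite. By \eqref{E:duhamel}, $N\le KN/(k(k-1))$, so $N=0$.
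\end{proof}

The second lemma is classical, see for instance Hager \cite{Hag}.

\begin{lemma}\label{L:selection}
Let $g_1,\dots,g_N$ be $K$-Lipschitz maps from a segment $S$ to $\R^n$. If $g:S\to\R^n$ is continuous and $g(u)\in\{g_1(u),\dots,g_N(u)\}$ for every $u\in S$, then $g$ is $K$-Lipschitz.
\end{lemma}

\begin{proof}
Let $u\in S$. By continuity, for $u'$ close to $u$, the equality $g(u')=g_l(u')$ implies $g(u)=g_l(u)$. Hence $\|g(u')-g(u)\|\le K\|u'-u\|$ for $u'$ close to $u$. Given $u_1,u_2\in S$, the set of the points $u\in[u_1,u_2]$ such that $\|g(u)-g(u_1)\|\le K\|u-u_1\|$ is closed. By the local estimate, its farthest point from $u_1$ is $u_2$.
\end{proof}

\end{document}
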